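# Successive Combining Learns the Channel from Its Own Errors: Sparse Regression Codes for Non-coherent Massive SIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood matching pursuit (MLMP) decodes sparse regression codes (SPARCs) without pilots by combining the columns it has already selected. We ask how many receive antennas this principle can handle when the total received power is fixed. With block length $N$ and $N^\theta$ antennas, $0<\theta<1$, the decoder begins with polynomially many wrong decisions. We prove that it recovers from them, because the wrong columns carry out a power iteration that finds the channel direction. For Gaussian dictionaries and the unweighted combining metric, parallel MLMP attains the rate threshold of a matched filter that knows the channel. Below this threshold, the probability of a non-vanishing section error rate decays exponentially in the number of paths. Above it, almost all sections are wrong. Successive cancellation by modified block orthogonal matching pursuit fails at every positive rate, and for $\theta>1$ every decoder fails.

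**Index Terms:** Sparse regression codes, non-coherent detection, massive SIMO, greedy algorithm, Gaussian isoperimetry.

## I. Introduction

Pilot symbols take power and bandwidth away from data, which makes decoders that need no channel estimate attractive. Kancharana, Sinha and Kannu [1] proposed such a decoder for SPARCs over single-input multiple-output (SIMO) fading channels. Their MLMP algorithm selects one column at a time, and it scores each candidate together with the sum of the earlier selections. In their simulations with a few antennas, this *successive combining* outperforms successive cancellation.

The derivation of MLMP treats the earlier selections as correct. With a large array this premise fails. The first column is chosen by its energy over all antennas, and the noise in that statistic hides the signal. In this paper, we ask whether successive combining can work when it has only errors to combine.

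### A. Existing literature on SPARCs and greedy decoding

SPARCs are due to Joseph and Barron [2]. On a known Gaussian channel with equal section powers, their iterative decoder works up to

$$R^*=\frac{\mathsf{snr}}{2(1+\mathsf{snr})\log 2}\quad\text{bits per real channel use}\tag{1}$$

(see [3]). This is also the large-section threshold of approximate message passing with equal powers [4].

For unknown fading, [5] used a decoder based on block orthogonal matching pursuit. The paper [1] introduced its modified version (MBOMP), along with MLMP and parallel MLMP. The guarantee stated in [1, Theorem 1] concerns MLMP with metric weights $\beta=1$, $\gamma=0$. It is noiseless and covers $O(\sqrt N)$ sections for the dictionaries used there, so the rate tends to zero. Later work treats several users [6], concatenated codes [7] and satellite links [8]. Capacity scaling with many antennas is studied in [9]. A receiver can also estimate the channel up to a phase by computing an eigenvector explicitly [10]. MLMP contains no such step.

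MLMP is closely related to greedy sparse principal component analysis [11]. The nearest rigorous result we know is that of Holtzman, Soffer and Vilenchik [12], whose analysis completes a seed of *correct* indices found by exhaustive search. The mechanism found here resembles Oja's rule [13] and the escape of stochastic approximations from unstable points [14]. Those analyses use fresh randomness at each step, whereas MLMP searches the same dictionary repeatedly. To handle this, we use Gaussian surface area, including the normal-segment argument of Nazarov [15].

### B. Our contribution

- We show that $R^*$ is the sharp section-error threshold of parallel MLMP with $\beta=1$, $\gamma=0$, for $N^\theta$ antennas and every $0<\theta<1$. This holds although every path starts with polynomially many errors.
- We identify the role of the parallel paths. They find the channel direction with asymptotically independent uniform phases, and one good phase suffices.
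- We show that MBOMP fails throughout this regime, and that no decoder can exceed the antenna exponent $\theta=1$.

### C. Outline of the paper

Section II describes the model. Section III states the results and derives the main theorem from two lemmas. Section IV concludes, and the appendices contain the remaining proofs.

### D. Notations

Logarithms are natural unless marked, and $\ell=\log N$. We identify $\mathbb C^D$ with $\mathbb R^{2D}$, and write $u\cdot z=\Re(u^*z)$ and $\hat u=u/\|u\|$. The notation $\tilde O$ hides powers of $\ell$. The letters $c,C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\mathcal I=\varphi\circ\bar\Phi^{-1}$.

## II. Background/Preliminaries

### A. SPARC for unknown fading channel

The dictionary $\mathbf A$ has $K$ sections of $M$ columns each. Its $L=KM$ columns $\mathbf a_m$ are independent $\mathcal{CN}(0,\mathbb I_N/N)$ vectors. The codeword $\mathbf s$ is the sum of one *true* column from each section, and the other columns are *wrong*. With $D$ antennas, the receiver observes

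$$\mathbf Y=\mathbf s\mathbf h^T+\mathbf V.$$

As in [1], the entries of $\mathbf h$ are i.i.d. $\mathcal{CN}(0,1/D)$ and those of $\mathbf V$ are i.i.d. $\mathcal{CN}(0,\sigma_v^2)$. We fix $\mathsf{snr}=K/(N\sigma_v^2)>0$ and let $N\to\infty$ with

$$M=N^{1+o(1)},\qquad \frac{K\log_2M}{2N}\to R>0,\qquad D=N^{\theta+o(1)}.$$

This includes the dictionary size $L=N^2$ of [1]. We put $n=D/\ell$. The section error rate (SER) is the fraction of sections decoded wrongly. Probabilities include the dictionary.

### B. The decoders

Associate with column $m$ the *point* $z_m=\sqrt2\,\mathbf Y^*\mathbf a_m/\sigma_v\in\mathbb C^D$. With $\beta=1$ and $\gamma=0$, MLMP is the recursion

$$m_k=\arg\max_m\|u_{k-1}+z_m\|,\qquad u_k=u_{k-1}+z_{m_k},\qquad u_0=0,\tag{2}$$

where $m$ ranges over all sections not yet used. The parallel version, $P$-MLMP, starts one path from each of the $P$ points of largest norm. It returns the path with the largest $\|u_K\|$.

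MBOMP correlates the columns with a residual. Writing $\mathbf s_k$ for the sum of its first $k$ columns and $u_k$ for the sum of their points, it next maximises

$$\big\|z_m-u_k\,\mathbf s_k^*\mathbf a_m/\|\mathbf s_k\|^2\big\|^2.\tag{3}$$

### C. Distribution of the points

Let $0<\theta<1$ and $\Sigma=\mathbf Y^*\mathbf Y/(N\sigma_v^2)$. Splitting $\mathbf Y$ along $\mathbf s$ and its orthogonal complement gives, whp,

$$\Sigma=ww^*+\mathbb I_D+O(\sqrt{D/N}),\qquad w=\frac{\mathbf Y^*\mathbf s}{\sigma_v\sqrt N\|\mathbf s\|}=\sqrt{\mathsf{snr}}\,\bar{\mathbf h}+o(1).$$

Thus $\Sigma$ has top eigenvalue $\lambda=1+\mathsf{snr}+o(1)$, with unit eigenvector $e=\hat w+o(1)$. Its other eigenvalues are $1+O(N^{-c})$. We condition on the message and on such a pair $(\mathbf s,\mathbf Y)$.

The wrong points are then i.i.d. with the centred Gaussian law $\nu$ of covariance $\Sigma$ on $\mathbb R^{2D}$. Given $\mathbf s$, the true columns are distributed as $\mathbf s/K$ plus independent Gaussian columns minus their average. So, whp, the true point of section $k$ is

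$$g\sqrt{2\lambda\ell}\,e+\zeta_k+o(\sqrt\ell),\qquad g=\sqrt{R^*/R}.\tag{4}$$

The $\zeta_k$ are i.i.d. with law $\nu$ and independent of the wrong points. The error term is common to all sections. For a unit vector $v$, put

$$\sigma(v)^2=v\cdot\Sigma v=1+(\lambda-1)|e^*v|^2+O(N^{-c}).$$

The best wrong point of a section has $e\cdot z\approx\sqrt{2\lambda\ell}$. Hence $g=1$, that is $R=R^*$, is the threshold of a matched filter that knows the channel.

## III. Performance Guarantees with Many Antennas

### A. Main results

**Theorem 1.** *Fix $0<\theta<1$ and $P\ge1$. The $P$-MLMP decoder with $\beta=1$, $\gamma=0$ has the following properties.*

*(a) For every fixed $C$, whp the first $CD/\log N$ columns of every path are all wrong.*

*(b) If $R<R^*$, then for every $\delta>0$,*

$$\liminf_{N\to\infty}\Pr(\mathrm{SER}\le\delta)\ge1-(1-p)^P,\qquad p=\frac1\pi\arccos\!\Big[\big(\sqrt{2-\theta}-\sqrt{1-\theta}\big)\sqrt{R/R^*}\Big]>0.$$

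*If instead $P\to\infty$, however slowly, then $\mathrm{SER}\to0$ in probability.*

*(c) If $R>R^*$, then $\mathrm{SER}\to1$ in probability, for any number of paths.*

For example, $\theta=1/2$ gives $p>0.32$ at every rate below $R^*$. The limiting failure probability is then below $0.05$ with 8 paths and below $0.003$ with 16.

**Theorem 2.** *Let $R>0$. (a) If $0<\theta<1$, MBOMP has $\mathrm{SER}\to1$ in probability, for any number of parallel paths. (b) If $\theta>1$ and the message is uniform, the same holds for every decoder that does not know $\mathbf h$.*

Theorem 2 is proved in Appendix C. To prove Theorem 1, we follow the complex *alignment* $\alpha_k=e^*\hat u_k$ of each path.

### B. Acquiring the channel direction

A wrong point selected for its large component along $\hat u$ points, on average, along $\Sigma\hat u$. Adding it to $u$ is therefore a damped step of the power method. The difficulty is that the initial alignment is only of order $D^{-1/2}$, far below the accuracy of union bounds over the possible selections. The next lemma is the main step of the paper.

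**Lemma 1.** *There is $\varepsilon>0$ with the following properties. On each path, let $T$ be the first $k$ with $|\alpha_k|\ge\varepsilon$. For fixed $C,\eta>0$, whp each path has $Cn\le T\le N^{\theta+\eta}$, and its first $T$ columns are wrong. For $0<\phi<\pi/2$, the probability that some path has $|\arg\alpha_T|<\phi$ tends to $1-(1-\phi/\pi)^P$.*

The proof is given in Appendix B.

### C. Tracking

Put $a_k=\sqrt{\log(L/k)/\ell}$ and $b_k=\sqrt{\log(K/k)/\ell}$. For $k=N^{x+o(1)}$, the difference $a_k-b_k$ tends to $\sqrt{2-x}-\sqrt{1-x}$. This function increases in $x$ and equals 1 at $x=1$.

**Lemma 2.** *Fix a small $\delta>0$. Whp the following holds on every path, whatever its first column, and for all $k\ge n/\delta^3$ with $k'=\lfloor(1+\delta)k\rfloor\le(1-\delta)K$. Let $f$ be the fraction of true columns in iterations $k+1,\dots,k'$, and put*

$$\alpha=\alpha_k,\quad\sigma=\sigma(\hat u_k),\quad \bar a=(1-f)a_k+fb_k,\quad\Delta=g\sqrt\lambda\,\Re\alpha-(a_k-b_k)\sigma.$$

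*Then, for some $\delta'\asymp\delta$ and with constants independent of $\delta$,*

$$(1-f)\Delta\le C\delta,\qquad -f\Delta\le C\delta,\tag{5}$$

$$\alpha_{k'}-\alpha=\delta'\Big[fg\sqrt\lambda\,(1-\alpha\,\Re\alpha)+\frac{\bar a(\lambda-1)}{\sigma}(1-|\alpha|^2)\alpha\Big]+O(\delta^{3/2}).\tag{6}$$

*Moreover, if $u$ is the sum of the points of any codeword with a fraction $f$ of true columns, then*

$$\Big|\frac{\|u\|}{K\sqrt{2\lambda\ell}}-fg\Big|\le1-f+o(1).\tag{7}$$

The proof is given in Appendix A.

### D. Proof of Theorem 1

Part (a) is contained in Lemma 1.

For (b), we have $g>1$. Fix $0<\phi<\pi p$. Choose $\eta>0$ so small that

$$g(1-\eta)\cos(\phi+\eta)>\sqrt{2-\theta-2\eta}-\sqrt{1-\theta-2\eta},\tag{8}$$

and then take $\delta$ small. Follow a path with $|\arg\alpha_T|<\phi$ through successive blocks of Lemma 2, starting at $T$. For the first $O(1/\delta)$ blocks, $k\le N^{\theta+2\eta}$, and so $\bar a\ge c$.

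While $\Re\alpha>0$, the first term in (6) does not decrease $|\alpha|$ and turns $\alpha$ towards the positive real axis. The second term points radially outwards. So, until $|\alpha|\ge1-\eta$, each block raises $|\alpha|$ by at least $c\delta$ and raises $|\arg\alpha|$ by at most $O(\delta^{3/2})$. After $O(1/\delta)$ blocks, $|\alpha|\ge1-\eta$ and $|\arg\alpha|\le\phi+\eta$.

Now (8) and $\sigma\le\sqrt\lambda$ give $\Delta\ge c$, so $f=1-O(\delta)$ by (5). By (6), each block then raises $\Re\alpha$ by at least

$$c\delta\big(1-(\Re\alpha)^2\big)-O(\delta^{3/2}).\tag{9}$$

After $O(1/\delta)$ more blocks, $\Re\alpha\ge(1+1/g)/2$. This inequality forces $\Delta\ge c$ at every $k$, because $a_k-b_k\le1+o(1)$. By (9), it persists. Hence the path ends with SER $O(\delta)$.

By (7) and $g>1$, any codeword with a larger final metric also has SER $O(\delta)$. Lemma 1 and $\phi\uparrow\pi p$ give the bound in (b). The final comparison holds for any number of competitors, so the claim for $P\to\infty$ follows too.

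For (c), we have $g<1$. When $k\ge\delta K$, the inequality $\sigma\ge\sqrt\lambda|\alpha|$ gives $\Delta\le-(1-g)+o(1)$. By (5), all these blocks have $f=O(\delta)$. Every path therefore contains only $O(\delta K)$ true columns. ∎

## IV. Conclusion

Successive combining does not need its early decisions to be correct. The wrong columns supply a beamformer, the parallel paths supply its phase, and the decoder reaches the coherent threshold (1) for every antenna exponent below one. Our results concern section errors, Gaussian dictionaries and the unweighted metric. Extending them to the weighted metric and the mutually unbiased dictionaries of [1] remains open.

## Appendix A: Proof of Lemma 2

*Upper bounds on sums.* We have $\Pr(\chi_{2D}>\sqrt{2D}+x)\le e^{-x^2/2}$. A union bound shows that, whp, every set $W$ of $q$ wrong points satisfies

$$\Big\|\Sigma^{-1/2}\sum_{m\in W}z_m\Big\|\le q\sqrt{2+2\log(L/q)}+2\sqrt{Dq}.\tag{10}$$

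The same holds for the $\zeta_k$, with $K$ in place of $L$. Together with (4), this proves (7).

*Available points.* For a unit vector $v$, put

$$\psi_0(v)=a_k\sigma(v),\qquad\psi_1(v)=g\sqrt\lambda\,v\cdot e+b_k\sigma(v).$$

Fix $v$ and $n\le k\le(1-\delta)K$. By the Gaussian tail formula, a section contains a wrong point with $v\cdot z\ge\sqrt{2\ell}(\psi_0-\delta/2)$ with probability at least $\min(1-\delta/2,N^ck/K)$, where $c=c(\delta)$. The same holds for $\psi_1$ and the true point (4) without its error term.

By the Chernoff bound, more than $k$ sections qualify in each case, except with probability $\exp(-c\min(K,N^ck))$. This permits a union bound over $k$ and an $N^{-2}$-net of directions, whose size is $e^{O(D\ell)}$. Since $\|u+z\|\ge\|u\|+\hat u\cdot z$, every path satisfies

$$\|u_{k+1}\|-\|u_k\|\ge\sqrt{2\ell}\,\big(\max(\psi_0,\psi_1)(\hat u_k)-\delta\big).\tag{11}$$

For $k<n$, the same bound holds with the levels of step $\lceil n\rceil$. With (10), this gives $\|u_k\|\asymp k\sqrt\ell$ for $k\ge n$.

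*One block.* Let $v=\hat u_k$ and $\bar z=(u_{k'}-u_k)/((k'-k)\sqrt{2\ell})$. By (10), the direction $\hat u_j$ moves by $O(\delta)$ within the block, and

$$\bar z=fg\sqrt\lambda\,e+\Sigma^{1/2}x+O(\delta)\quad\text{for some }\|x\|\le\bar a.$$

Hence $v\cdot\bar z\le(1-f)\psi_0(v)+f\psi_1(v)+O(\delta)$. On the other hand,

$$\|u_{k'}\|-\|u_k\|\le v\cdot(u_{k'}-u_k)+\frac{\|u_{k'}-u_k\|^2}{2\|u_k\|}.$$

Summing (11) therefore gives $v\cdot\bar z\ge\max(\psi_0,\psi_1)(v)-O(\delta)$. Comparing the two bounds proves (5). It also gives $\Sigma^{1/2}v\cdot x\ge\bar a\sigma-O(\delta)$, so that $x=\bar a\Sigma^{1/2}v/\sigma+O(\sqrt\delta)$. Finally,

$$\hat u_{k'}=v+\delta'\big(\bar z-(v\cdot\bar z)v\big)+O(\delta^2),\qquad\delta'=(k'-k)\sqrt{2\ell}/\|u_k\|.$$

Multiplying by $e^*$ gives (6). ∎

## Appendix B: Proof of Lemma 1

All iteration indices below are at most $k_*=\lfloor N^{(1+\theta)/2}\rfloor$. Put $t_k=\sqrt{2\log(L/k)}$.

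Let $B_1$ be the ball about the origin whose radius $r_1$ satisfies $L\nu(B_1^c)=\ell$. Call the wrong points outside $B_1$ *large* and the others *small*. Whp there are between $P$ and $2\ell$ large points, and every wrong point has $\|z\|^2=(2+o(1))D$.

A *blind path* starts at one of the $P$ wrong points of largest norm, and then runs (2) on the small points only. Steps 1–6 prove the lemma for blind paths. Step 7 shows that they agree with the actual paths up to time $T$. For $j\ge2$, put

$$r_j=\|u_j\|,\qquad B_j=\{z:\|u_{j-1}+z\|\le r_j\}.$$

We call $B_j^c$ a *cap*, and set $\Omega_k=\bigcap_{j\le k}B_j$ and $U_k=\Omega_k^c$.

### Step 1: A martingale decomposition

Carry out iteration $j$ by shrinking a ball about $-u_{j-1}$ from infinite radius until its boundary meets an available point. At every moment, the available points are conditionally i.i.d., with law $\nu$ conditioned on the unswept part of $B_1$. Points are therefore met with intensity $J\,d\nu$, where $J$ is the number of available points divided by the measure of that part.

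Consequently, the sum of a function $f$ over the points met, minus $\int fJ\,d\nu$ over the swept region, is a local martingale. Its predictable variation is $\int\|f\|^2J\,d\nu$. Each iteration adds an independent unit exponential variable to $\int J\,d\nu$. So, whp,

$$L\nu(U_k)=k+\tilde O(\sqrt k+k^2/K),\tag{12}$$

and $J=L(1-\frac{j-1}K)(1+O(N^{-1+o(1)}))$ during iteration $j$.

Let $X_k$ be the martingale for $f(z)=z$ after iteration $k$. Summation by parts gives

$$u_k=X_k+\Big(1-\frac{k-1}K\Big)I_k+\frac1K\sum_{i<k}I_i+E_k,\qquad I_k=L\int_{U_k}z\,d\nu.\tag{13}$$

Here $E_k$ collects $u_1$, $I_1$ and the error in $J$. Apply Gaussian tail bounds, and Doob's inequality on dyadic ranges of the variation. Whp, for all $k$ and any $O(\ell^2)$ prescribed unit vectors $v$,

$$\|X_k\|+\|E_k\|=\tilde O(\sqrt{kD}),\qquad v\cdot X_k=\tilde O(\sqrt k),\qquad v\cdot E_k=\tilde O(1).\tag{14}$$

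By (12), each cap has measure below $1/N$. So $B_j$ meets the set $\{\hat u_{j-1}\cdot z\ge\sqrt\ell,\ \|z\|^2\ge D\}$, whose measure is at least $N^{-1/2-o(1)}$. This gives $r_j^2\ge\|u_{j-1}\|^2+2\sqrt\ell\|u_{j-1}\|+D$. By induction,

$$r_j\ge\sqrt{j\ell\max(j,n)},\qquad0\le r_j-\|u_{j-1}\|\le2\sqrt D.\tag{15}$$

### Step 2: A recursion with nonnegative weights

Let $\nu_\partial$ denote surface area weighted by the density of $\nu$. Consider a sphere with centre $-u$ and radius $r\ge\frac12\max(\sqrt D,\|u\|)$. Move its point $z$ along the outward normal by $d\in[-1,1]$. The Jacobian is $(1+d/r)^{2D-1}$, so the weighted area element is multiplied by

$$\exp\big(-d\,\omega(z)+O(1)\big),\qquad\omega(z)=\frac{u\cdot\Sigma^{-1}z+z\cdot\Sigma^{-1}z-2D}{r}.$$

Integrating over $d\in[-1,1]$ bounds the weighted area of any part of the sphere by $C$ times the measure of its unit neighbourhood. The function $\omega$ is $O(1)$-Lipschitz there. So, for any unit vector $v$, Gaussian and chi-square tails give

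$$|\omega(z)|+|v\cdot z|\le C\sqrt\ell\tag{16}$$

on the sphere, outside a part of weighted area $N^{-20}$.

For $F\subset\partial\Omega_k$, let $F^d$ be the union of the open outward normal segments of length $d$ from $F$. These segments are disjoint because $\Omega_k$ is convex. Hence, as in [15],

$$\nu_\partial(F)\le(C/d)\,\nu(F^d)+N^{-10},\qquad0<d\le\ell^{-1/2}.\tag{17}$$

Define the *face* $F_{kj}=\Omega_k\cap\partial B_j$ and its weight $c_{kj}=L\nu_\partial(F_{kj})$. The weight is nonincreasing in $k$, and segments from $F_{kj}$ lie in $B_j^c$. For $i\le k$,

$$\sum_{j\le i}c_{kj}\le Ci\sqrt\ell+\tilde O(1),\qquad\sum_{j\le k}c_{kj}\ge(1-o(1))\frac{kt_k}{\sqrt\lambda}\quad(k\ge n).\tag{18}$$

The first bound follows from (12) and (17). The second follows from (12) and the Gaussian isoperimetric inequality [16], which for covariance at most $\lambda\mathbb I$ gives $\nu_\partial(\partial\Omega_k)\ge\mathcal I(\nu(U_k))/\sqrt\lambda$. In particular, $\sum_jc_{kj}/r_j=\tilde O(1)$.

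The divergence theorem gives

$$I_k=L\,\Sigma\sum_{j\le k}\int_{F_{kj}}\frac{u_{j-1}+z}{r_j}\,d\nu_\partial.$$

Insert this into (13) and use (16). We obtain

$$v\cdot u_k=v\cdot X_k+\sum_{j\le k}\bar c_{kj}\frac{\Sigma v\cdot u_{j-1}}{r_j}+\tilde O(1),\tag{19}$$

where $\bar c_{kj}=(1-\frac{k-1}K)c_{kj}+\frac1K\sum_{i=j}^{k-1}c_{ij}$. These weights satisfy $\bar c_{kj}\ge c_{kj}/2$ and $\sum_{j\le i}|\bar c_{kj}-c_{kj}|=O(iN^{-c})$. So all our bounds on sums of $c_{kj}$ also hold for $\bar c_{kj}$.

For a unit vector $v\in\mathbb Ce$, write $y_k=v\cdot u_k$ and $\rho_j=y_{j-1}/r_j$. The sum in (19) is then $\lambda\sum_j\bar c_{kj}\rho_j$. Apply the divergence theorem also to the field $(v\cdot z)v$ times the density. This gives

$$L\int_{U_k}(v\cdot z)^2d\nu=\lambda L\nu(U_k)+O\Big(\sqrt\ell\sum_jc_{kj}|\rho_j|\Big)+\tilde O(1).\tag{20}$$

### Step 3: The first $O(n)$ iterations

*Overlap of caps.* Let $S_j$ be the function $\|u_{j-1}+z\|^2$, centred and scaled to variance one under $\nu$. In any unit-variance linear combination $S$ of such functions, $\|z\|^2$ has coefficient $O(D^{-1/2})$. Hence $\log\int e^{tS}d\nu=t^2/2+o(1)$ for $t=O(\sqrt\ell)$. By the Gärtner–Ellis theorem, $\nu(S>t)=e^{-t^2/2}N^{o(1)}$ for such $t\ge0$.

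By (12) and (15), the unit neighbourhood of $B_j^c$ thus lies in $\{S_j>t_j-o(\sqrt\ell)\}$. Suppose $S_j$ and $S_{j'}$ have correlation at most $x\in[0,1]$. The tail bound for $t_jS_j+t_{j'}S_{j'}$ shows that the two neighbourhoods intersect in measure at most

$$N^{o(1)}\,(jj'/L^2)^{1/(1+x)}.\tag{21}$$

For the rest of this step, fix $C_0$ and consider indices at most $C_0n$. Whp, $\|\sum_mx_mz_m\|^2\asymp D\sum_mx_m^2$ for all real combinations of at most $C_0n$ wrong points. Indeed, there are $e^{O(D)}$ supports, and a net on each has size $e^{O(n)}$. Also, $\Pr(\chi^2_{2D}\notin[cD,D/c])\le e^{-CD}$ for any prescribed $C$ if $c$ is small. The linear and quadratic parts of $S_j$ are orthogonal, so

$$\|S_j-S_{j'}\|_{L^2(\nu)}\asymp\sqrt{(j'-j)/j'},\qquad j<j',\tag{22}$$

with constants depending on $C_0$.

Divide the indices into $O(\ell^2)$ groups, each spanning a ratio of at most $1+1/\ell$. Within a group, the $S_j$ differ by $O(1)$ outside a set of measure $N^{-10}$. So (21) remains true when each cap is replaced by the union of the caps in its group.

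*Old faces keep their weight.* We claim that, uniformly in $i\le k\le C_0n$,

$$\sum_{i<j\le k}c_{kj}\le C(k-i)\sqrt\ell+o(n\sqrt\ell),\qquad\sum_{j\le i}(c_{ij}-c_{kj})=o(n\sqrt\ell).\tag{23}$$

Fix $\xi>0$. Let $Z$ be the set of points within distance one of two caps whose indices differ by at least $\xi n$. By (22) and the grouped form of (21), $L\nu(Z)=o(n)$.

Segments of length $\ell^{-1/2}$ from the faces in the first sum lie in $(U_k\setminus U_{i-\xi n})\cup Z$, where $U_j$ is empty for $j<1$. So (12) and (17) give the first bound, up to $C\xi n\sqrt\ell$.

In the second sum, the indices $j>i-\xi n$ are covered by the first bound. For $j\le i-\xi n$, the segments from $F_{ij}\setminus F_{kj}$ lie in $Z$, and (17) applies again. Letting $\xi\downarrow0$ proves (23).

*The alignment is still small.* Split $[1,C_0n]$ into intervals of length $\xi n$. By (15), (18) and (23), each interval contributes $O(\sqrt\xi)+o(1)$ to $\lambda\sum_j\bar c_{kj}/r_j$. Choose $\xi$ to make this less than $1/2$. Induction over the intervals in (19) gives, for $v\in\mathbb Ce$,

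$$\max_{i\le k}|v\cdot u_i|\le C(C_0)\max_{i\le k}|v\cdot X_i|+\tilde O(1).\tag{24}$$

For $v\perp\mathbb Ce$, we have $\Sigma v=v+O(N^{-c})$. The same bound then holds with an extra term $\tilde O(kN^{-c})$. So, for the prescribed vectors in (14),

$$|v\cdot\hat u_k|\le N^{-c},\qquad k\le C_0n.\tag{25}$$

In particular, $T>C_0n$ whp.

### Step 4: Rising above the noise

Fix a unit vector $v\in\mathbb Ce$, a small $\delta>0$ and a large constant $\Lambda$. Let $k_1$ be the first $k\ge\Lambda n$ with $|y_k|\ge\Lambda\sqrt k$. We first show that $k_1\le C_1n$ with probability at least $1-2\delta-o(1)$, for a suitable constant $C_1$.

By (20) and (25), the predictable variation $Q_k$ of $v\cdot X_k$ is $\lambda k+o(n)$ for $k=O(n)$. Gaussian tails give the Lindeberg condition. By the martingale functional central limit theorem [17], $v\cdot X_{\lfloor tn\rfloor}/\sqrt{\lambda n}$ converges to standard Brownian motion.

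By (24), there is $\Lambda'\ge\Lambda$ such that $\max_{k\le\Lambda n}|y_k|\le\Lambda'\sqrt n$ with probability at least $1-\delta$. On this event, (15) and (18) give

$$|\rho_j|\le\frac{\Lambda'}{\sqrt{j\ell}}\quad(j\le k_1),\qquad\sum_{j\le i}\bar c_{kj}|\rho_j|\le C\Lambda'\sqrt i+\tilde O(1)\quad(i\le k_1).\tag{26}$$

If $k_1>C_1n$, then (19) forces $|v\cdot X_k|\le C\Lambda'\sqrt k$ throughout $[\Lambda n,C_1n]$. By the law of the iterated logarithm, this has limiting probability below $\delta$ for large $C_1$.

Next, apply Doob's inequality after $k_1$ on the ranges $Q_k\le2^ik_1$. With probability $1-O(1/\Lambda)$,

$$|v\cdot(X_k-X_{k_1})|\le\sqrt{\Lambda k_1}\,(1+Q_k/k_1)\quad\text{for all }k\ge k_1.$$

By (20), the right side is at most $Ck\sqrt{\Lambda/k_1}+o(1)\sum_j\bar c_{kj}|\rho_j|$.

We also need to bound the change in the old terms, $\sum_{j\le k_1}|\bar c_{kj}-\bar c_{k_1j}||\rho_j|$. By (26), it is at most $C\Lambda'\sqrt{k_1}$, which is at most $k/\sqrt{k_1}$ once $k\ge C\Lambda'C_1n$. For smaller $k$ it is $o(\sqrt n)$. To see this, use (26) for $j\le\xi n$, use (23) with the pointwise bound in (26) for $j>\xi n$, and let $\xi\downarrow0$.

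Now subtract (19) at $k_1$ from (19) at $k$. For large $\Lambda$, with probability at least $1-4\delta$, all $k\ge k_1$ satisfy

$$\Big|y_k-y_{k_1}-\lambda\sum_{k_1<j\le k}\bar c_{kj}\rho_j\Big|\le\frac{C|y_{k_1}|k}{\sqrt\Lambda\,k_1}+o(1)\sum_{k_1<j\le k}\bar c_{kj}|\rho_j|.\tag{27}$$

The constant $C$ does not depend on $\Lambda$.

### Step 5: Amplification

*The sign persists.* By replacing $v$ with $-v$, assume $y_{k_1}>0$. Put

$$T'=\min(T,k_*),\qquad\kappa=(\sqrt{1+\mathsf{snr}}-1)/6,\qquad w_{kj}=\lambda\bar c_{kj}/r_{k+1}.$$

The spectrum of $\Sigma$ gives

$$\|\Sigma^{-1/2}u_k\|\ge(1-|\alpha_k|^2-N^{-c})\|u_k\|.\tag{28}$$

For $k_1\le k\le T'$, we have $|\alpha_k|\le\varepsilon+o(1)$. So (10) and (15) give $r_{k+1}\le(1+O(\varepsilon^2+\Lambda^{-1/2}))kt_k$. If $\varepsilon$ is small and $\Lambda$ is large, (18) then yields

$$\sum_{j\le k}w_{kj}\ge1+5\kappa,\qquad\sum_{j\le i}w_{kj}\le Ci/k\quad(k_1\le i\le k).\tag{29}$$

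Set $\rho_*=c_1y_{k_1}/(k_1\sqrt\ell)$, which exceeds $1/N$. Choose $c_1$, independently of $\Lambda$, so that $y_{k_1}/r_{k+1}\ge\rho_*\sum_{j\le k_1}w_{kj}$. Let $\tilde\rho_j=\rho_*$ for $j\le k_1$, and $\tilde\rho_j=\rho_j$ otherwise. For large $\Lambda$, and as long as the earlier $\tilde\rho_j$ are positive, (27) implies

$$\rho_{k+1}\ge(1-o(1))\sum_{j\le k}w_{kj}\tilde\rho_j-\kappa\rho_*.$$

By induction, $\rho_{k+1}\ge\rho_*$ for $k_1\le k\le T'$. In particular,

$$v\cdot u_k\text{ has constant sign for }C_1n\le k\le T'.\tag{30}$$

The same inequality shows that, for $i\ge k_1$,

$$\sum_{j\le i}w_{kj}\le\kappa\quad\Longrightarrow\quad\rho_{k+1}\ge(1+2\kappa)\min_{i<j\le k}\rho_j.\tag{31}$$

Let $\underline\rho(i)=\min_{i<j\le T'+1}\rho_j$. By (29), there is an integer constant $\Gamma$ such that (31) applies whenever $k\ge\Gamma i$. Hence $\underline\rho(\Gamma i)\ge(1+2\kappa)\underline\rho(i)$, and the minimum defining $\underline\rho(i)$ is attained at some $j\le\Gamma i$.

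*The growth is faster than any power.* Apply (30) to the four vectors $e$, $\mathrm ie$ and $(e\pm\mathrm ie)/\sqrt2$. With probability $1-O(\delta)$, the number $e^*u_k$ stays in one quadrant for $C_1n\le k\le T'$. Take $v$ along the bisector of that quadrant, so that $|\alpha_k|\le2\rho_{k+1}$.

Suppose $T'>N^{\theta+3\eta}$ for a small $\eta>0$, and let $N^{\theta+\eta}\le i\le N^{\theta+2\eta}$. Then $\underline\rho(2i)\le\ell^{-2}$. Otherwise, $O(\log\ell)$ multiplications of the index by $\Gamma$ would make $\underline\rho$ exceed one. So some $k'\in[2i,2\Gamma i]$ has $|\alpha_{k'}|\le2\ell^{-2}$.

We show that this makes $U_j$ almost a half-space for most $j\le k'$. The cap $B_j^c$ contains

$$H_j=\{z:\hat u_{j-1}\cdot z>\|u_j\|-\|u_{j-1}\|\}.$$

Therefore

$$\tau_j:=\frac{\|u_j\|-\|u_{j-1}\|}{\sigma(\hat u_{j-1})}=\bar\Phi^{-1}(\nu(H_j))\ \ge\ q_j:=\bar\Phi^{-1}(\nu(U_j)).$$

Among sets of given measure, half-spaces maximise the integral of a linear function. So $\|\Sigma^{-1/2}I_j\|\le L\mathcal I(\nu(U_j))$. The coefficients of the $I_j$ in (13) sum to one. Using (12), (14) and (28), we get

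$$\sum_{j=2}^{k'}\tau_j\le(1+O(\ell^{-4}))\|\Sigma^{-1/2}u_{k'}\|\le(1+O(\ell^{-4}))L\mathcal I(k'/L).$$

Since $\mathcal I'=\bar\Phi^{-1}$, (12) also gives $\sum_{j=2}^{k'}q_j=L\mathcal I(k'/L)+O(k'N^{-c})$. Hence $\sum_j(\tau_j-q_j)=O(i\ell^{-3})$. All but $O(i/\ell)$ indices thus have $\tau_j-q_j\le\ell^{-2}$, and for these $\nu(U_j\setminus H_j)=o(i/L)$.

Fix $0<\xi<1/4$. Choose such indices $i_1\in[i,(1+\xi)i]$ and $i_2\in[(1+2\xi)i,(1+3\xi)i]$. Then

$$\tau_{i_1}-\tau_{i_2}\asymp\xi\ell^{-1/2},\qquad\nu(H_{i_1}\setminus H_{i_2})=o(\nu(H_{i_1})).\tag{32}$$

Write $H_{i_1}=\{G_1>\tau_{i_1}\}$ and $H_{i_2}=\{G_2>\tau_{i_2}\}$, with standard normal linear forms $G_1,G_2$. Write $G_2=G_1\cos\vartheta+G'\sin\vartheta$, where $\vartheta\in[0,\pi]$ and $G'$ is standard normal and independent of $G_1$.

Given $H_{i_1}$, we have $G_1\le\tau_{i_1}+\ell^{-1/2}$ with probability bounded below. If $\vartheta\ge c\ell^{-1/2}$, the additional event $G'\le-C$ gives $G_2\le\tau_{i_2}$, contrary to (32). So $\vartheta=o(\ell^{-1/2})$. It follows that

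$$\nu\big(U_{i_1}\cap\{G_2\le(\tau_{i_1}+\tau_{i_2})/2\}\big)=o(i/L).$$

The faces $F_{i_2j}$ with $j\le i$ lie outside $H_{i_2}$. Their outward segments of length $(\tau_{i_1}-\tau_{i_2})/4$ therefore lie in the set just displayed. By (17), $\sum_{j\le i}c_{i_2j}=o(i\sqrt\ell)$.

Face weights never increase, so (31) applies for every $k\ge i_2$. Thus

$$\underline\rho(\lceil(1+3\xi)i\rceil)\ge(1+2\kappa)\underline\rho(i).$$

Iterate this from $N^{\theta+\eta}$ to $N^{\theta+2\eta}$. For small enough $\xi$, the total growth exceeds $N^2$, which contradicts $1/N\le\underline\rho\le1$. Since $\delta$ and $\eta$ were arbitrary, $T\le N^{\theta+\eta}$ whp for every $\eta>0$.

### Step 6: The phases are asymptotically independent

Fix $k_0=\lceil C_1n\rceil$. Consider a second model in which the large points are kept, but the small points are resampled independently for each path. Given the labels and norms of the large points, its paths are independent. The law of each path is invariant under multiplication by a complex number of modulus one. So the $P$ phases $\arg\alpha_{k_0}$ are independent and uniform. We show that the two models have total variation distance $o(1)$ up to time $k_0$.

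*Independent paths do not meet.* In the second model, apply (25) to one path, with $v$ proportional to $\Sigma u'_{j'-1}$ for one index $j'\ge2$ in each group of another path. The required bound $v\cdot u_1=O(\sqrt\ell)$ follows by a union bound over pairs of large points. So the linear parts of $S_j$ and $S'_{j'}$ have correlation $o(1)$.

The linear and quadratic parts of $\|u+z\|^2$ have variances $4u\cdot\Sigma u$ and $(4+o(1))D$. The quadratic share of the variance of $S_j$ is therefore

$$\text{at most }\tfrac13+o(1)\text{ for }j\ge2,\qquad o(1)\text{ for }j>\ell.\tag{33}$$

Use the grouped form of (21), with $x=1/3+o(1)$ if both indices are at most $\ell$, and $x=o(1)$ otherwise. This gives

$$L\nu\big((U_{k_0}\cap U'_{k_0})\setminus U_1\big)\le N^{o(1)}\big(L^{-1/2}+n^2/L\big)=o(1).$$

Up to a constant, this bounds the compensator in Step 1 of the number of selected small points that fall in $U'_{k_0}$. That number is thus zero whp. Each selected label is uniform among the available ones, so the paths also use disjoint labels with probability $1-O(n^2/L)$. Call a tuple of paths *compatible* if it has these properties and satisfies (12).

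*Comparison of densities.* Specify the labels and values selected by a path. This outcome occurs exactly when those points have those values, and every other small point $m$ lies in a certain set $\Omega(m)\supseteq\Omega_{k_0}$. That set is $\Omega_j$, for the last iteration $j$ at which the section of $m$ was available.

For a compatible tuple, the selected points contribute the same density factors in both models, apart from extra factors at most one in the second model. Put $\nu_1=\nu(\cdot\mid B_1)$. An unselected point contributes $\nu_1(\bigcap_i\Omega^{(i)}(m))$ in the first model and $\prod_i\nu_1(\Omega^{(i)}(m))$ in the second. Each complement has measure $O(n/L)$. The ratio of the two densities is therefore at least

$$\big(1-O(n^2/L^2)\big)^L=1-o(1).$$

This proves the total variation claim.

The sector $|\arg\alpha|<\phi$ is an intersection of two half-planes. By (30), with probability $1-O(P\delta)$, each path lies in it at time $T$ exactly when it does so at time $k_0$. Letting $\delta\downarrow0$ gives the limit $1-(1-\phi/\pi)^P$.

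### Step 7: Restoring the omitted points

It remains to show that, whp, all true points lie in $\Omega_T$, and the other large points lie in $B_2\cap\dots\cap B_T$. The actual paths then agree with the blind paths up to $T$.

*Large points.* By (33), the correlation of $S_1$ and $S_j$ is below $0.6$ for $j\ge2$, and is $o(1)$ for $j>\ell$. So (21) gives

$$L\nu\Big(B_1^c\cap\bigcup_{2\le j\le k_*}B_j^c\Big)\le N^{o(1)}\big(L^{-1/4}+k_*^2/L\big)\le N^{-c}.$$

Given their labels, the large points are i.i.d. with law $\nu(\cdot\mid B_1^c)$. Each is independent of the blind path started from another specified large point. A union bound over at most $4\ell^2$ pairs proves the claim.

*True points.* Whp $|e\cdot\zeta_k|=O(\sqrt\ell)$ for all $k$. For $j\le T$, we have $|e\cdot u_{j-1}|\le\varepsilon r_j$. Suppose the point (4) lies outside $B_j$. Expanding its squared distance from $-u_{j-1}$ gives

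$$\|u_{j-1}+\zeta_k\|>r_j-C\varepsilon\sqrt\ell.$$

Let $U(d)$ be the set $U_T$ after every radius is reduced by $d$. The proof of (17) applies to the reduced balls when $d=O(\sqrt\ell)$. By the coarea formula, the derivative of $\nu(U(d))$ is at most $C\sqrt\ell\,\nu(U(d))+N^{-10}$. Hence

$$\nu\big(U(C\varepsilon\sqrt\ell)\big)\le N^{O(\varepsilon)}k_*/L.$$

The $\zeta_k$ are independent of the blind paths. So the probability that any of them lies in this set is at most

$$N^{O(\varepsilon)}k_*/M=N^{O(\varepsilon)-(1-\theta)/2+o(1)}.$$

This tends to zero for small $\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

(a) Since $K\log L=O(N)$, union bounds give two facts whp. Every $K$ or $2K$ columns form a matrix of norm $O(1)$, and every sum of $k\le K$ distinct columns has squared norm at least $ck$. Also $\|\mathbf Y\|/\sigma_v=O(\sqrt N)$, so the corresponding matrices of points have norm $O(\sqrt N)$.

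Let $W$ contain, from each section, the true column and the wrong column with the largest $\|z_m\|$. On any path, split each initial segment of the selections into $O(\ell)$ dyadic blocks. The Cauchy–Schwarz inequality and the norm bounds give

$$\sum_{m\in W}\max_k|\mathbf s_k^*\mathbf a_m|^2=\tilde O(K),\qquad\sum_{m\in W}\max_k|u_k^*z_m|^2=\tilde O(N^2K).$$

So, in all but $o(K)$ sections, both columns satisfy $|\mathbf s_k^*\mathbf a_m|=\tilde O(1)$ and $|u_k^*z_m|=\tilde O(N)$ for all $k$. We also have $\|u_k\|^2=O(NK)$. For $k\ge\delta K$, their scores (3) therefore equal $\|z_m\|^2+\tilde O(1)$.

Let $\bar q=\int\|z\|^2d\nu$. By (4) and Chebyshev's inequality, whp all but $o(K)$ true points have squared norm at most $\bar q+\frac12\sqrt{D\ell}$. A wrong point has squared norm above $\bar q+\sqrt{D\ell}$ with probability $N^{-1/8+o(1)}$, so whp every section contains one.

This gap exceeds the $\tilde O(1)$ correction. Every path thus selects at most $\delta K+o(K)$ true columns, and $\delta$ is arbitrary.

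(b) Put $x=\|\mathbf s\|^2/(D\sigma_v^2)$. The relative entropy between the law of $\mathbf Y$ given $\mathbf s$ and the law of pure noise is $D(x-\log(1+x))\le Dx^2/2$. So the mutual information between the message and $\mathbf Y$, given $\mathbf A$, is $O(N^2/D)=o(N)$.

The section indices are independent. Applying Fano's inequality to each of them bounds the expected fraction of correct sections by

$$\frac{o(N)+K\log2}{K\log M}=o(1).\qquad∎$$
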